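# Tight Bounds for Learning Mallows Mixtures with Unequal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the central rankings of a mixture of $k$ Mallows models on $n$ items, when every component has its own unknown dispersion. For fixed $k$, weights bounded away from $0$ and dispersions bounded away from $1$, we show that $\Theta(\log n)$ samples are necessary and sufficient. The algorithm runs in time $O(n\log n)$ and needs no separation between components. Without separation, a logarithmic bound was previously known only for a common dispersion, and the best bound for unequal dispersions was polynomial in $n$.

We also determine the cost of high noise. If the dispersions are at most $1-\gamma$ and $n\ge 16k$ is fixed, the sample complexity is $\Theta(\gamma^{-(4k-2)})$. Finally, we estimate the weights and dispersions to accuracy $\epsilon$ from $O(\epsilon^{-(4k-2)})$ further samples, independently of $n$. This exponent is also optimal.

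## 1 Introduction

The Mallows model [Mal57] is a standard description of noisy rankings in statistics, social choice and preference learning. It has a central ranking and a dispersion, which play the roles of a mean and a variance. A population made of several groups is described by a mixture of such models. The groups may differ in what they prefer and in how consistently they report it. For instance, experts and casual raters may have nearly the same center and very different dispersions.

The center of a single Mallows model can be recovered from $\Theta(\log n)$ samples [CPS13, BFSZ19]. Mixtures are harder. Awasthi, Blum, Sheffet and Vijayaraghavan [ABSV14] gave a polynomial-time algorithm for two components, and Liu and Moitra [LM18] gave one for any fixed number. Both allow unequal, unknown dispersions, and both use polynomially many samples. Mao and Wu [MW22] reduced the number of samples to $O(\log n)$ when all components share one dispersion.

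This leaves the question of whether logarithmically many samples suffice for the general model. We show that they do. Our algorithm is also faster than that of [MW22], whose running time is a polynomial in $n$ of degree growing with $k$. Ours is linear in the size of the sample.

### 1.1 Problem description

A ranking $\sigma\in S_n$ places item $\sigma(t)$ in position $t$. The Kendall distance $d(\sigma,\pi)$ counts the pairs of items that $\sigma$ and $\pi$ order differently. The Mallows model $M(\pi,\phi)$ has *center* $\pi$ and *dispersion* $\phi\in[0,1)$. It gives $\sigma$ probability proportional to $\phi^{d(\sigma,\pi)}$, where $0^0=1$.

**Definition 1.1.** A *$(k,w,\gamma)$-mixture* is a distribution $\sum_j w_jM(\pi_j,\phi_j)$ with at most $k$ components, all satisfying $w_j\ge w$ and $\phi_j\le1-\gamma$. An algorithm *recovers the centers* if it outputs exactly the set $\{\pi_j\}$.

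The algorithm knows only the bounds $k,w,\gamma$. Two centers may differ by a single transposition, or may coincide.

Components with the same center and nearly the same dispersion cannot be told apart. We therefore describe the remaining parameters by one measure for each center,
$$G_\pi=\sum_{j:\,\pi_j=\pi}w_j\,\delta_{\phi_j}.$$
For finite measures on $[0,1]$, let $\mathrm{BL}(G,G')$ be the supremum of $|\int f\,d(G-G')|$ over $1$-Lipschitz functions $f$ with $|f|\le1$.

**Definition 1.2.** An algorithm *$\epsilon$-learns* a mixture if it recovers the centers and, for each center $\pi$, outputs $\widehat G_\pi$ with $\mathrm{BL}(\widehat G_\pi,G_\pi)\le\epsilon$.

Throughout, $c_k$ and $C_k$ denote positive constants that depend only on $k$, and $\delta\le1/8$ is the failure probability. Arithmetic operations have unit cost.

### 1.2 Main results

**Recovering the centers.** We first state our result in the two regimes where it is tight.

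**Corollary 1.3 (many items).** *For fixed $k,w,\gamma$ and $n\ge16k$, the centers can be recovered from $O(\log(n/\delta))$ samples in time $O(n\log(n/\delta))$.*

This many samples are needed even when $k=1$ [CPS13].

**Corollary 1.4 (high noise).** *Fix $k$, $n\ge16k$ and $w\le4^{1-k}$. As $\gamma\to0$, the sample complexity of recovering the centers is $\Theta(\gamma^{-(4k-2)}\log(1/\delta))$.*

The corresponding exponent in [MW22], for equal weights and a common dispersion, is $2\lfloor\log_2k\rfloor+2$. Both of our upper bounds come from one algorithm.

**Theorem 1.5.** *Let $n\ge16k$ and $\Lambda=\min(n,1/\gamma)$. There is an algorithm that recovers the centers of every $(k,w,\gamma)$-mixture with probability $1-\delta$ from*
$$C_k\,w^{-2}\,\gamma^{-(4k-2)}\,\Lambda^{36k}\log(n/\delta)$$
*samples, in time $C_k(w\gamma)^{-O(k^3)}\,n\log(n/\delta)$.*

Some lower bound on $n$ is necessary. For $n=2$, every Mallows model is also a mixture of two noiseless ones.

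**Weights and dispersions.** Once the centers are known, the remaining sample cost does not grow with $n$.

**Theorem 1.6.** *With $C_k\gamma^{-O(k^2)}\epsilon^{-(4k-2)}\log(1/\delta)$ further samples, the mixture can be $\epsilon$-learned with probability $1-\delta$. For fixed $k$, the additional time is $n\cdot\mathrm{poly}(1/\gamma,1/\epsilon)\log(1/\delta)$.*

**Lower bounds.** The exponent $4k-2$ cannot be improved in either theorem.

**Theorem 1.7.** *Let $n\ge2$ and $w\le4^{1-k}$, and consider algorithms that succeed with probability $1-\delta$.*

1. *If $\gamma\le c_k/n^2$, recovering the centers of $(k,w,\gamma)$-mixtures requires $c_k(\gamma n^2)^{-(4k-2)}\log(1/\delta)$ samples.*
2. *If $\epsilon\le c_k/n^2$, then $\epsilon$-learning $(k,w,1/2)$-mixtures requires $c_k(\epsilon n^2)^{-(4k-2)}\log(1/\delta)$ samples.*

The hard instances contain components that share a center. We do not determine the high-noise exponent under a promise that the centers are distinct. We also leave open the exact complexity when $n$ and $1/\gamma$ grow together.

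### 1.3 Related Work

Chierichetti, Dasgupta, Kumar and Lattanzi [CDKL15] study identifiability and give algorithms for well-separated centers. Collas and Irurozki [CI21] treat mixtures with one common center and different dispersions.

We use several earlier ideas. Conditioning on blocks of consecutive items, and inverting the resulting matrix of Zagier [Zag92], is the approach of [LM18]. Simulating a noiseless oracle and then solving a combinatorial reconstruction problem is the approach of [MW22].

For Gaussian mixtures, Hardt and Price [HP15] obtain a logarithmic dependence on the dimension by solving constant-size subproblems that share a few distinguishing coordinates. We use this device, as well as their way of turning matched moments into a Hellinger bound. The exponent $4k-2$ is familiar from one-dimensional mixtures [HK18, WY20], and comparing atomic measures by polynomial interpolation follows [WY20].

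### 1.4 Proof overview

**Cancelling an unknown dispersion.** For a known $\phi$, there is a function of a few items whose expectation vanishes unless the center orders those items in a prescribed way. Its coefficients depend on $\phi$, so it does not work for several dispersions at once.

We let each sample supply its own coefficients. When two items are adjacent in a sample, they disagree with its center with probability $p=\phi/(1+\phi)$. Disjoint pairs do so independently. A few spare pairs therefore give an unbiased estimate of any low-degree polynomial in the $p$ of whichever component produced the sample. Two competing mixtures have at most $2k$ dispersions between them, so degree $2k-1$ reproduces the required coefficients exactly.

Some centers may reverse the spare pairs, and we cancel those components separately. Each unwanted component costs at most one factor of $\gamma$. The signal is thus of order $\gamma^{2k-1}$.

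**A test for partial rankings.** Prescribing the positions of $O(k)$ items produces a mixture on $O(k)$ items. The bound above turns this into a test that accepts every small piece of a true center. Every piece that it accepts is approximately a piece of some center. A union bound over the $n^{O(k)}$ pieces accounts for the factor $\log n$.

**Reconstruction in linear time.** Starting from a piece of one center, we use the test to build a directed graph and try to sort it topologically. If sorting succeeds, we have the center. Otherwise, the place where it stops points to a bounded set of positions. Adding two of them to the piece rules out a competing center. This can happen at most $k-1$ times.

## 2 Lower bounds

### 2.1 Mixtures with matching moments

For real $\beta$, let $P_\beta(\sigma)\propto e^{-\beta d(\sigma,\mathrm{id})}$. For $\beta\neq0$ this is a Mallows model with dispersion $e^{-|\beta|}$. Its center is the identity if $\beta>0$ and the reversed ranking if $\beta<0$. Write $\mathrm H^2(P,Q)=\frac12\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$.

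**Lemma 2.1.** *Let $\beta\in\mathbb R$ and $0<h\le1/(2kn^2)$. For $0\le i\le2k-1$, put $a_i=4^{1-k}\binom{2k-1}{i}$. The $k$-component mixtures*
$$F_0=\sum_{i\text{ even}}a_iP_{\beta+ih},\qquad F_1=\sum_{i\text{ odd}}a_iP_{\beta+ih}$$
*satisfy $\mathrm H^2(F_0,F_1)\le C_k(hn^2)^{4k-2}$.*

*Proof.* Let $X(\sigma)=d(\sigma,\mathrm{id})-n(n-1)/4$, so $|X|\le n^2/4$. Put
$$r_\sigma(z)=\frac{P_{\beta+z}(\sigma)}{P_\beta(\sigma)}=\frac{e^{-zX(\sigma)}}{\mathbb E_{P_\beta}e^{-zX}}.$$
For complex $|z|\le2/n^2$ we have $|e^{-zX}-1|<0.65$. Hence $r_\sigma$ is analytic and bounded by $5$ on this disc. By Cauchy's estimate, its derivative of order $2k-1$ is at most $C_kn^{4k-2}$ in absolute value on $[0,1/n^2]$. On that interval we also have $r_\sigma\ge e^{-1/2}$.

Up to a constant factor, $(F_0-F_1)(\sigma)/P_\beta(\sigma)$ is a finite difference of $r_\sigma$ of order $2k-1$ and step $h$. So $|F_0-F_1|\le C_k(hn^2)^{2k-1}P_\beta$, while $F_0\ge e^{-1/2}P_\beta$. The claim follows from $\mathrm H^2\le\frac12\sum(F_0-F_1)^2/F_0$. ∎

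### 2.2 Proof of Theorem 1.7

Any test between $F_0$ and $F_1$ from $N$ samples has error probabilities summing to at least $\frac12(1-\mathrm H^2)^{2N}$. If $\mathrm H^2\le1/2$, making both errors at most $\delta$ requires $N=\Omega(\log(1/\delta)/\mathrm H^2)$. All weights in Lemma 2.1 are at least $4^{1-k}$.

For the first claim, let $b=-\log(1-\gamma)\le2\gamma$, and take $\beta=-b$ and $h=2b$. The parameters are $-b,b,3b,\dots$, so all dispersions are at most $1-\gamma$. The reversed ranking is a center of $F_0$ and not of $F_1$. Recovering the centers therefore distinguishes the two mixtures.

For the second claim, take $\beta=1$, so that the identity is the only center. Let $f(\phi)$ be the distance from $\phi$ to the set of dispersions of $F_1$. Its integrals against the two measures $G_{\mathrm{id}}$ differ by at least $a_0(e^{-1}-e^{-1-h})\ge c_kh$. Choosing $h=C_k\epsilon$ makes this exceed $2\epsilon$, so $\epsilon$-learning distinguishes the mixtures. ∎

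## 3 Mixtures on few items

### 3.1 Preliminaries and Notation

In this section the items are $1,\dots,m$. We call $t\in[m-1]$ the *link* between items $t$ and $t+1$. A ranking *inverts* this link if it places $t+1$ before $t$.

A set of links $K$ partitions $[m]$ into intervals, called its *blocks*. Let $S_K$ be the group of permutations that preserve every block. The identity is the only member of $S_K$ that inverts no link of $K$. For $\rho,\tau\in S_K$, define
$$M_K(\rho,\phi)(\tau)=\frac{\phi^{d(\tau,\rho)}}{Z_K(\phi)},\qquad Z_K(\phi)=\sum_{\tau\in S_K}\phi^{d(\tau,\mathrm{id})}.$$
Under this distribution the blocks are ordered by independent Mallows models.

For $J\subseteq K$ and $\rho\in S_K$, let $\rho_J\in S_J$ order the items of each $J$-block as $\rho$ does. Counting separately the pairs within a $J$-block and the pairs across $J$-blocks gives
$$d(\tau,\rho)=d(\tau,\rho_J)+d(\rho_J,\rho)\qquad(\tau\in S_J).\tag{1}$$
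In particular, the restriction of $M_K(\rho,\phi)$ to $S_J$ is a multiple of $M_J(\rho_J,\phi)$.

### 3.2 Inverting a known dispersion

The matrix $(\phi^{d(\tau,\rho)})$ is invertible for $\phi<1$ [Zag92]. We need to control the pole of its inverse at $\phi=1$; compare [DH97]. We include a proof, using a recursion in the style of Bożejko and Speicher [BS94].

**Lemma 3.1.** *For every set of links $W$ there are functions $f_\phi:S_W\to\mathbb R$, smooth in $\phi\in[0,1]$, such that for all $\rho\in S_W$ and $\phi<1$,*
$$\mathbb E_{M_W(\rho,\phi)}f_\phi=(1-\phi)^{|W|}\,\mathbf 1\{\rho=\mathrm{id}\}.$$

*Proof.* Let $\Phi$ be the matrix $(\phi^{d(\tau,\rho)})$ on $S_W$, and let $e_\rho$ denote the standard basis vectors. By induction on $|W|$, we construct $v_W$ such that $\Phi v_W=e_{\mathrm{id}}$ and $(1-\phi)^{|W|}v_W$ extends smoothly to $[0,1]$. Then $f_\phi=(1-\phi)^{|W|}Z_W(\phi)v_W$ has the required property.

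For $W=\emptyset$, take $v_W=1$. Otherwise, extend each $v_J$ with $J\subsetneq W$ by zero to $S_W$. By (1),
$$(\Phi v_J)(\rho)=\phi^{d(\mathrm{id},\rho)}\,\mathbf 1\{\rho\text{ inverts no link of }J\}.$$
Let $\omega$ reverse every block. It is the only member of $S_W$ that inverts all of $W$. Put $\ell=d(\mathrm{id},\omega)$, $\kappa=(-1)^{|W|}$ and $z=\sum_{J\subsetneq W}(-1)^{|J|}v_J$. Inclusion–exclusion gives
$$\Phi z=\phi^\ell e_\omega-\kappa e_{\mathrm{id}}.$$
The distance $d$ is invariant under renaming items, so $z'(\tau)=z(\omega\tau)$ satisfies $\Phi z'=\phi^\ell e_{\mathrm{id}}-\kappa e_\omega$. We may therefore take
$$v_W=-\frac{\kappa z+\phi^\ell z'}{1-\phi^{2\ell}}.$$
Since $(1-\phi)/(1-\phi^{2\ell})$ is smooth on $[0,1]$, the induction is complete. ∎

### 3.3 Several dispersions at once

For the rest of this section, assume that $m\le18k$ and $K\supseteq[16k-1]$, and that all dispersions lie in $[0,1-\gamma]$. Let $\|g\|$ be the largest supremum norm of $g,g',\dots,g^{(2k-1)}$ on $[0,1]$.

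**Lemma 3.2.** *Consider at most $2k$ components $M_K(\rho_j,\phi_j)$, at least one of which has center $\mathrm{id}$. There is a $C_k$-Lipschitz function $R:[0,1-\gamma]\to[c_k\gamma^{2k-1},1]$ with the following property. For every $g\in C^{2k-1}[0,1]$ there is $\psi:S_K\to\mathbb R$ with $\|\psi\|_\infty\le C_k\|g\|$ and*
$$\mathbb E_{M_K(\rho_j,\phi_j)}\psi=R(\phi_j)\,g(\phi_j)\,\mathbf 1\{\rho_j=\mathrm{id}\}\quad\text{for every }j.$$

*Proof.* Call $j$ *unwanted* if $\rho_j\ne\mathrm{id}$. There are at most $2k-1$ such indices. Write $p(\phi)=\phi/(1+\phi)$ and $p_j=p(\phi_j)$.

*Choosing the links.* For each unwanted $j$, choose a link $t_j\in K$ that $\rho_j$ inverts. Start with a pool consisting of the $8k$ links $1,3,\dots,16k-1$, which join disjoint pairs of items. Discard those that share an item with some $t_j$.

Now process the unwanted indices one at a time.

- If $\rho_j$ inverts a link still in the pool, call that link $q_j$, remove it from the pool, and put $j$ in a set $Q$.
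- Otherwise, put $t_j$ in a set $W$.

At least $8k-3(2k-1)\ge2k-1$ links remain in the pool. Choose *spare* links $u_1,\dots,u_{2k-1}$ among them. No $\rho_j$ with $j\notin Q$ inverts a spare link, and $|W|+|Q|\le2k-1$.

Let $J$ consist of $W$, the links $q_j$ and the spare links. Each link of $J\setminus W$ forms a $J$-block by itself.

*Defining the statistic.* Take $f_\phi$ from Lemma 3.1 for $W$. For each $\tau\in S_W$, choose an interpolating polynomial with
$$\sum_{i=0}^{2k-1}b_i(\tau)\,p_j^{\,i}=g(\phi_j)f_{\phi_j}(\tau)\quad\text{for every }j.\tag{2}$$
As a function of $p\in[0,1/2]$, the quantity $g(\phi)f_\phi(\tau)$ has derivatives of orders $0,\dots,2k-1$ bounded by $C_k\|g\|$. Its divided differences obey the same bound, however close the nodes are. Newton's formula at the distinct nodes therefore gives $|b_i(\tau)|\le C_k\|g\|$.

Let $y_t(\tau)$ indicate that $\tau$ inverts link $t$. Set $\psi=0$ outside $S_J$. On $S_J$, set
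$$\psi(\tau)=\prod_{j\in Q}\bigl(1-p_j-y_{q_j}\bigr)\cdot\sum_{i=0}^{2k-1}b_i(\tau_W)\,y_{u_1}\cdots y_{u_i}.\tag{3}$$
Then $\|\psi\|_\infty\le C_k\|g\|$.

*Computing its mean.* By (1), it suffices to compute under $M_J((\rho_j)_J,\phi_j)$ and multiply by the probability of $S_J$. Under this law, $\tau_W$ and the variables $y_t$ for $t\in J\setminus W$ are independent. The mean of $y_t$ is $1-p_j$ if $\rho_j$ inverts $t$, and $p_j$ otherwise.

If $j\in Q$, the factor $1-p_j-y_{q_j}$ has mean zero, and hence so does $\psi$.

If $j\notin Q$, every spare variable has mean $p_j$. By (2) and Lemma 3.1, the sum in (3) has mean
$$g(\phi_j)(1-\phi_j)^{|W|}\,\mathbf 1\{(\rho_j)_W=\mathrm{id}\}.$$
If $j$ is unwanted, this is zero because $t_j\in W$. If $\rho_j=\mathrm{id}$, the mean of $\psi$ under $M_K(\mathrm{id},\phi_j)$ is $R(\phi_j)g(\phi_j)$, where
$$R(\phi)=\frac{Z_J(\phi)}{Z_K(\phi)}\,(1-\phi)^{|W|}\prod_{l\in Q}\bigl(1-p_l-p(\phi)\bigr).$$
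The first factor lies in $[1/m!,1]$. Each of the other $|W|+|Q|$ factors lies in $[\gamma/2,1]$. All of them are $C_k$-Lipschitz, and none depends on $g$. ∎

A *local mixture* is a measure $\nu=\sum_ja_jM_K(\rho_j,\phi_j)$ with at most $k$ terms, $a_j\ge0$ and $\sum_ja_j\le1$. Its *central part* is the measure $H_\nu=\sum_{j:\rho_j=\mathrm{id}}a_j\delta_{\phi_j}$.

**Corollary 3.3.** *Let $\nu,\nu'$ be local mixtures.*

1. *If $H_\nu$ has mass $a$ and $H_{\nu'}=0$, then $\|\nu-\nu'\|_1\ge c_k\gamma^{2k-1}a$.*
2. *In general, $\mathrm{BL}(H_\nu,H_{\nu'})\le C_k\gamma^{-(4k-2)}\|\nu-\nu'\|_1^{1/(2k-1)}$.*

*Proof.* We may assume that some component has center $\mathrm{id}$. Applying Lemma 3.2 to the components of both mixtures gives
$$\Bigl|\int Rg\,d(H_\nu-H_{\nu'})\Bigr|\le C_k\|g\|\,\|\nu-\nu'\|_1.$$
Taking $g=1$ proves the first claim.

For the second, let $f$ be $1$-Lipschitz with $|f|\le1$. The function $f/R$ has supremum norm and Lipschitz constant at most $B=C_k\gamma^{-(4k-2)}$. Extend it to the line by constants and mollify at a scale $\lambda\le1$. This gives $g$ with $|g-f/R|\le B\lambda$ and $\|g\|\le C_kB\lambda^{2-2k}$. Hence
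$$\Bigl|\int f\,d(H_\nu-H_{\nu'})\Bigr|\le2B\lambda+C_kB\lambda^{2-2k}\|\nu-\nu'\|_1.$$
Take $\lambda=(\|\nu-\nu'\|_1/2)^{1/(2k-1)}$, or let $\lambda\to0$ if $\nu=\nu'$. ∎

## 4 Dimension Reduction

### 4.1 Restricting to a partial ranking

A *partial ranking* is an injective map $x$ from a set of positions $T=\{t_1<\dots<t_m\}$ to items. We write $x\subseteq\sigma$ if $\sigma$ extends $x$. We call $x$ *admissible* if $T\supseteq[16k]$ and $m\le18k$.

Let $K=\{i:t_{i+1}=t_i+1\}$. Its blocks correspond to the runs of consecutive positions in $T$. For $\tau\in S_K$, let $x^\tau$ place item $x(t_{\tau(i)})$ in position $t_i$. For a sample $\sigma$ from the unknown mixture, define
$$\nu_x(\tau)=\Pr[x^\tau\subseteq\sigma].$$

Consider a single component $M(\pi,\phi)$, and fix the items in the positions outside $T$. Changing $\tau$ affects only the order of pairs within a run. Thus $d(\sigma,\pi)$ equals a constant plus $d(\tau,\rho)$, where $\rho\in S_K$ orders each run as $\pi$ does. Apart from its mixing weight, this component contributes
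$$A_x(\pi,\phi)\,M_K(\rho,\phi)$$
to $\nu_x$, where $A_x(\pi,\phi)$ is its probability of extending some $x^\tau$. So $\nu_x$ is a local mixture.

Appendix A proves the following bounds.

**Lemma 4.1.** *Let $x$ be admissible and $\phi\le1-\gamma$.*

1. *If $|\pi^{-1}(x(t))-t|>D\ge18k$ for some $t\in T$, then $A_x(\pi,\phi)\le2(1-\gamma)^{D-18k}$.*
2. *If $x\subseteq\pi$, then $A_x(\pi,\phi)\ge\Pr_{M(\pi,\phi)}[x\subseteq\sigma]\ge c_k\Lambda^{-18k}$.*
3. *If $x\subseteq\pi$, then $A_x(\pi,\cdot)$ is $C_k\gamma^{-3}$-Lipschitz on $[0,1-\gamma]$.*

### 4.2 Testing a partial ranking

Set
$$\alpha=c_kw\Lambda^{-18k},\qquad\eta=\tfrac14c_k\gamma^{2k-1}\alpha,\qquad D=18k+\lceil\gamma^{-1}\log(4/\eta)\rceil,$$
where $c_k\le1$ is small enough for both Corollary 3.3(1) and Lemma 4.1(2).

There are at most $(n^2+1)^{18k}$ partial rankings of size at most $18k$. Draw $N=C_k\eta^{-2}\log(n/\delta)$ samples, which is the number stated in Theorem 1.5. By Hoeffding's inequality, with probability $1-\delta$ each of these partial rankings has an empirical frequency within $\eta/(18k)!$ of its probability.

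We assume this event for the rest of the section. In particular, the empirical version of $\nu_x$ satisfies $\|\widehat\nu_x-\nu_x\|_1\le\eta$ for all admissible $x$, including those chosen adaptively.

Let $\mathcal N_K$ be an $(\eta/2)$-net in $\ell_1$ of the set of local mixtures with zero central part, consisting of members of that set. Rounding the weights and dispersions down to a grid gives such a net of size $C_k\eta^{-2k}$.

> **Test$(x)$.** Accept if and only if $\|\widehat\nu_x-\nu\|_1>2\eta$ for every $\nu\in\mathcal N_K$.

**Definition 4.2.** A ranking $\pi$ is *compatible* with $x$ if both of the following hold.

- Item $x(t)$ precedes $x(t+1)$ in $\pi$ whenever $t,t+1\in T$.
- For every $t\in T$, we have $|\pi^{-1}(x(t))-t|\le D$.

A ranking that is compatible with an extension of $x$ is also compatible with $x$.

**Lemma 4.3.** *Let $x$ be admissible. If some center extends $x$, then* Test$(x)$ *accepts. If* Test$(x)$ *accepts, then some center is compatible with $x$.*

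*Proof.* If a center extends $x$, then $H_{\nu_x}$ has mass at least $\alpha$ by Lemma 4.1(2). By Corollary 3.3(1), $\nu_x$ is at distance at least $4\eta$ from the net. So $\widehat\nu_x$ is at distance at least $3\eta$.

Now suppose that no center is compatible with $x$. A component contributes to $H_{\nu_x}$ only if its center meets the first condition of Definition 4.2. That center must then fail the second condition. By Lemma 4.1(1), $H_{\nu_x}$ has mass at most $\eta/2$. Deleting these components leaves a measure within $\eta/2$ of the net. Thus $\widehat\nu_x$ is within $2\eta$ of the net, and the test rejects. ∎

### 4.3 Finding a list of candidates

Let $\mathcal C_t$ be the set of items that occupy position $t$ in at least an $\alpha/2$ fraction of the samples. By Lemma 4.1(2), it contains $\pi(t)$ for every center $\pi$. Put $L=2/\alpha$. Each $\mathcal C_t$ has at most $L$ members, and each item lies in at most $L$ of these sets.

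> **Search$(x,r)$.**
>
> 1. Build a directed graph on the items. For each $u<n$, $b\in\mathcal C_u$ and $a\in\mathcal C_{u+1}$, add the edge $b\to a$ if $x\cup\{u\mapsto b,\ u+1\mapsto a\}$ is a partial ranking that Test accepts.
> 2. Repeatedly delete an item with no incoming edge from a remaining item. If all items are deleted, record their order of deletion as a candidate and return.
> 3. Otherwise, suppose the process stops after $t-1$ deletions. If $r=0$, return.
> 4. Let $U$ contain the positions in $[t,t+2D]$, and every position $u$ for which $\mathcal C_u$ contains an in-neighbor of a member of $\mathcal C_t$.
> 5. Call Search$(x',r-1)$ for each partial ranking $x'=x\cup\{u\mapsto a,\ v\mapsto b\}$ with $u,v\in U$, $a\in\mathcal C_u$ and $b\in\mathcal C_v$.

We call Search$(x,k-1)$ for every partial ranking $x$ on $[16k]$ with $x(t)\in\mathcal C_t$ for all $t$. Every tested partial ranking has size at most $16k+2(k-1)+2=18k$, so it is admissible.

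**Lemma 4.4.** *Every center is recorded as a candidate.*

*Proof.* Fix a center $\pi$. Say that a call Search$(x,r)$ is *good* if $x\subseteq\pi$ and at most $r$ centers other than $\pi$ are compatible with $x$. One of the initial calls is good. It suffices to show that a good call either records $\pi$ or makes another good call.

By Lemma 4.3, the graph of a good call contains the path
$$\pi(1)\to\pi(2)\to\dots\to\pi(n).$$
Items can therefore be deleted only in this order. If all are deleted, then $\pi$ is recorded.

Otherwise the process stops at $a=\pi(t)$, which has an incoming edge from some $b=\pi(t')$ with $t'>t$. By Lemma 4.3, there is a center $\pi'$ that is compatible with $x$ and places $b$ before $a$. Hence $\pi'\ne\pi$ and $r\ge1$. We find an extension $x'\subseteq\pi$ in step 5 with which $\pi'$ is not compatible.

Suppose first that $t'-t<2D$. For some $u$ with $t\le u<t'$, the center $\pi'$ places $\pi(u+1)$ before $\pi(u)$. Both $u$ and $u+1$ lie in $U$. Assigning them as in $\pi$ makes $\pi'$ fail the first condition of compatibility.

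Suppose instead that $t'-t\ge2D$. Both $t$ and $t'$ lie in $U$, and we assign them as in $\pi$. If $\pi'$ met the second condition, we would have
$$t'-D\le(\pi')^{-1}(b)<(\pi')^{-1}(a)\le t+D,$$
which contradicts $t'-t\ge2D$.

In both cases Search$(x',r-1)$ is good. ∎

### 4.4 Removing false candidates

Let $\rho$ be a ranking and $\mathcal F$ a set of at most $k$ other rankings. For each $\rho'\in\mathcal F$, take the first $u$ such that $\rho'$ places $\rho(u+1)$ before $\rho(u)$. Let $x(\rho,\mathcal F)$ be the restriction of $\rho$ to $[16k]$ together with all these positions $u,u+1$. It is admissible, and every member of $\mathcal F$ fails the first condition of compatibility with it.

We output a candidate $\rho$ if Test$(x(\rho,\mathcal F))$ accepts for every set $\mathcal F$ of at most $k$ other candidates.

*Proof of Theorem 1.5.* Every center is a candidate by Lemma 4.4, and it passes all its tests by Lemma 4.3. If a candidate $\rho$ is not a center, take $\mathcal F$ to be the set of all centers. No center is compatible with $x(\rho,\mathcal F)$, so $\rho$ is rejected.

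It remains to bound the running time. The sets $\mathcal C_t$ take time $O(nN)$ to compute. One test takes time $C_k(N+\eta^{-2k})$, and each call to Search makes at most $nL^2$ tests.

Each item has at most $L^2$ in-neighbors, so $|U|\le2D+1+L^4$. A call thus has at most $(|U|L)^2$ children. There are at most $L^{16k}$ initial calls, and the recursion has depth at most $k-1$. The numbers of calls and of candidates are therefore at most
$$(LD)^{O(k)}\le C_k(w\gamma)^{-O(k^2)}.$$
The last step examines $C_k(w\gamma)^{-O(k^3)}$ pairs $(\rho,\mathcal F)$. Each costs $O(kn)$ operations and one test. ∎

Corollary 1.3 follows immediately. Corollary 1.4 follows from $\Lambda\le n$ and Theorem 1.7(1).

## 5 Algorithm for weights and dispersions

*Proof of Theorem 1.6.* Run the algorithm of Theorem 1.5 with failure probability $\delta/2$. Fix a center $\pi$, let $\mathcal F$ be the set of other centers, and put $x=x(\pi,\mathcal F)$. Only components with center $\pi$ contribute to the central part of $\nu_x$. Writing $A(\phi)=A_x(\pi,\phi)$, we have
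$$dH_{\nu_x}=A\,dG_\pi.$$

Draw $C_k\zeta^{-2}\log(1/\delta)$ new samples. With probability $1-\delta/2$, they give $\|\widehat\nu_x-\nu_x\|_1\le\zeta$ simultaneously for all centers. A grid search then finds a local mixture $\nu'$ within $2\zeta$ of $\widehat\nu_x$. Define $dG'=dH_{\nu'}/A$.

By Lemma 4.1, the supremum norm and Lipschitz constant of $1/A$ are at most $C_k\gamma^{-O(k)}$. Corollary 3.3(2) now gives
$$\mathrm{BL}(G',G_\pi)\le C_k\gamma^{-O(k)}\zeta^{1/(2k-1)}.$$
This is at most $\epsilon/2$ for $\zeta=c_k\gamma^{O(k^2)}\epsilon^{2k-1}$, which yields the stated sample bound.

To output $G'$ within a further $\epsilon/2$, it suffices to know $A$ to additive accuracy $c_k\epsilon\gamma^{36k}$ at its at most $k$ atoms. Since $\pi$ is known, we obtain these values by simulation, adjusting $\delta$ by a constant factor. Each simulation tracks the positions of at most $18k$ items under the insertion process of Appendix A, in time $O(kn)$. ∎

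## A Utility Lemmas

We prove Lemma 4.1. Rename the items so that $\pi=\mathrm{id}$.

A Mallows sample can be generated by repeated insertion [DPR04]. Insert the items $1,\dots,n$ in order, placing item $a$ ahead of exactly $\xi_a$ of those already present. The variables $\xi_a$ are independent, with $\Pr[\xi_a=i]\propto\phi^i$ for $0\le i<a$.

The number of smaller items that follow $a$ is $\xi_a$, and $\Pr[\xi_a\ge b]\le\phi^b$. By symmetry, the same tail bound holds for the number of larger items that precede $a$. This gives the displacement bound of [BP15]:
$$\Pr\bigl[|\sigma^{-1}(a)-a|\ge b\bigr]\le2\phi^b.\tag{4}$$

### A.1 Displaced items

If $\sigma$ extends some $x^\tau$, then item $x(t)$ is within $m-1$ of position $t$. Under the hypothesis of part 1, its displacement is at least $D-18k$. Apply (4).

### A.2 The probability of a correct partial ranking

Here $x(t)=t$ for all $t\in T$. If $\phi\le1/(4m)$, then (4) shows that $x\subseteq\sigma$ with probability at least $1/2$.

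Otherwise, let $b$ be the largest integer with $\phi^b\ge1/(4m)$, so $b\le\gamma^{-1}\log(4m)$. By (4), all items of $T$ have displacement at most $b$ with probability at least $1/2$. Some fixed placement of these items, with displacements at most $b$, therefore has probability at least $\frac12\min(n,2b+1)^{-m}$.

Given a ranking with this placement, move the items of $T$ to their correct positions and preserve the relative order of all other items. This map is injective. Each item of $T$ passes at most $b+m$ items outside $T$, so the map changes the order of at most $mb+2m^2$ pairs. It multiplies probabilities by at least
$$\phi^{mb+2m^2}\ge(4m)^{-m-2m^2}.$$
Hence $\Pr[x\subseteq\sigma]\ge c_k\Lambda^{-m}$, which proves part 2.

### A.3 Dependence on the dispersion

Let $E$ be the event that $\sigma$ extends some $x^\tau$. It depends only on the final positions of the items of $T$. For $1\le i<a$, put
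$$\Delta_{a,i}=\Pr[E\mid\xi_a=i]-\Pr[E\mid\xi_a=0].$$
For $\phi>0$, independence of the insertion variables gives
$$\frac{d}{d\phi}\Pr[E]=\sum_a\sum_{i=1}^{a-1}\Delta_{a,i}\,\frac{d}{d\phi}\Pr[\xi_a=i].$$
The normalizer $z=\sum_{l=0}^{a-1}\phi^l$ satisfies $z\ge1$ and $z'\le z^2$. So $|\frac{d}{d\phi}\Pr[\xi_a=i]|\le(i+1)\phi^{i-1}$.

Suppose that $a\notin T$, and that none of the last $i$ items present just before $a$ is inserted belongs to $T$. Then the choices $\xi_a=i$ and $\xi_a=0$ leave the inserted items of $T$ in the same positions. An item's later positions depend only on its current position and on later insertion variables. The two choices thus give the same final positions for all of $T$.

Applying (4) to the ranking of the first $a-1$ items yields
$$|\Delta_{a,i}|\le\sum_{t\in T,\ t<a}\min\bigl(1,\,2\phi^{a-t-i}\bigr)\qquad(a\notin T).$$
Adding the $m$ terms with $a\in T$, we get $\sum_a|\Delta_{a,i}|\le m(i+1+2/\gamma)$. Therefore
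$$\Bigl|\frac{d}{d\phi}\Pr[E]\Bigr|\le m\sum_{i\ge1}(i+1)(i+1+2/\gamma)(1-\gamma)^{i-1}=O(m\gamma^{-3}).$$
This proves part 3. ∎
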